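# Heads, Depth, and Prompt Shift: A Weight-Free Remez Inequality for ICL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-context learning (ICL) is useful because a model pretrained on one family of prompts keeps working on others. Tong, Zeng and Zhang proposed to explain this by a Remez-type inequality: the loss on an unseen prompt is at most a power of the shift times the pretraining loss. Their proof leaves an additive term, and their exponent grows with a Lipschitz constant. We prove the multiplicative inequality, with *no assumption on the weights*, for deep multi-head softmax attention from the query to the demonstrations with polynomial feed-forward maps. With $L$ layers, $H$ heads and feed-forward degree $p$, a shift by a factor $\kappa$ multiplies the worst-case loss by at most $(A\kappa)^D$, where $D=(32pHL)^L$. The constant $A$ is independent of the weights, the hidden width and the prompt length, and pretraining may be confined to one fixed finite vocabulary. The exponent cannot be smaller than $(p(H-1))^L$, so for $H\ge2$ its order is optimal at every fixed depth. If pretraining prompts have $n$ demonstrations, the weights enter only through the ratio of the attention logit scale to $\log n$. We deduce a doubly exponential advantage of chain-of-thought (CoT) supervision, and a bound for inconsistent prompt templates that is uniform in the number of demonstrations. No weight-free bound exists if the demonstrations attend to one another, or if the feed-forward maps use ReLU, GELU or SiLU.

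## 1 Introduction

A language model can learn a task from the examples in its prompt (Brown et al., 2020). The prompts it meets in use are seldom those it was trained on: the inputs are larger, the instructions are new, and the reasoning is longer. A theory of ICL should say how much of the accuracy reached in pretraining survives such changes.

Tong et al. (2026a) gave this question a clean form. Their informal main theorem bounds the loss on an unseen prompt by
$$O\big(\kappa^{\mathrm{Lip}^2}\big)\cdot(\text{largest loss on a pretraining prompt}),$$
where $\kappa$ measures the shift and $\mathrm{Lip}$ is a Lipschitz constant of the loss. They approximate the loss by a Bernstein polynomial and apply the Remez inequality. The approximation error is amplified too, and their formal theorem carries an additive term that does not vanish with the pretraining loss. Lipschitz continuity cannot remove this term, since a Lipschitz function may vanish on the pretraining domain and nowhere else. Purely multiplicative bounds are known for linear attention, which is a polynomial (Kalavasis et al., 2024).

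For softmax attention one expects every such bound to deteriorate as the weights grow. A sharp head can stay saturated on the pretraining prompts and switch just outside them. We show that this expectation is wrong once pretraining prompts are long enough. Repeating a demonstration adds the logarithm of its multiplicity to its attention logit, so a prompt can bring any head out of saturation. The difficulty is to do this for all heads at once. Each head depends on the earlier ones with unbounded gain, so no approximation error can be tolerated.

**Our Contributions.** We study models in which the query passes through $L$ layers of softmax attention to the demonstrations, with polynomial maps in between.

- **A Remez Inequality for Arbitrary Weights.** We bound the test loss by $(A\kappa)^D$ times the pretraining loss, with constants that depend only on the architecture. At fixed depth and for $H\ge 2$, the best exponent has order $(pH)^L$. We also quantify the price of a finite pretraining length.
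- **What CoT Supervision Buys.** With supervised intermediate steps, the exponent does not depend on the length of the chain. With final answers alone, it must grow exponentially in that length.
- **When Inconsistent Templates Are Harmless.** Insensitivity to small paraphrases that vary within a prompt transfers to arbitrary inconsistent instructions, uniformly in the number of demonstrations. Insensitivity to every consistently repeated instruction does not transfer.

The proof replaces polynomial approximation by exact polynomial representation. We attach finitely many polynomials to a model. Each of them reproduces every test prompt, and at least one of them is controlled by the pretraining prompts.

## 2 Weight-Free Control of the Loss under Prompt Shift

### 2.1 Background

Let $B_r$ be the closed Euclidean ball of radius $r$ about the origin. A prompt is $z=(u_1,\dots,u_N,q)$, where $N\ge1$ is arbitrary. The vector $u_j\in\mathbb R^d$ embeds the $j$-th demonstration, and $q\in\mathbb R^d$ embeds the query. A head with query vector $\xi\in\mathbb R^d$ returns
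$$\mathrm{Att}_z(\xi)=\frac{\sum_j u_j\,e^{\xi\cdot u_j}}{\sum_j e^{\xi\cdot u_j}} .$$
The class $\mathcal M(L,H,p)$ consists of the models $M(z)=h^L$, where $h^0=q$ and
$$h^l=\Phi_l\Big(h^{l-1},\ \mathrm{Att}_z(Q_{l,1}h^{l-1}),\dots,\mathrm{Att}_z(Q_{l,H}h^{l-1})\Big).\tag{1}$$
The maps $Q_{l,i}$ are affine, and the maps $\Phi_l$ are polynomial of degree at most $p$. Their coefficients are arbitrary real numbers, and the hidden states may have any dimension. Key, value and output matrices, biases and residual connections are absorbed into these maps.

This is the attention pattern of memory networks (Sukhbaatar et al., 2015) and of decoders whose layers share one cache (Sun et al., 2024). The case $p=1$ is an attention-only model, and $p=2$ allows bilinear feed-forward blocks. Section 5.2 shows that two natural enlargements of the class make our theorem false.

As in Tong et al. (2026a), we compare a pretrained model $M$ with a target $M_\star$ in the same class, through the loss $\ell(z)=|M(z)-M_\star(z)|$. Let $\mathcal D_\kappa$ be the set of prompts whose vectors all lie in $B_\kappa$. The pretraining domain is $\mathcal D_1$. The unit ball is only a normalization, because the class is invariant under affine changes of the embedding. We use four quantities.

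- $\varepsilon$ is the supremum of $\ell$ over $\mathcal D_1$.
- $\varepsilon_n\le\varepsilon$ is the supremum over prompts in $\mathcal D_1$ with exactly $n$ demonstrations.
- $\varepsilon_{\mathcal V}\le\varepsilon$ is the supremum over prompts whose vectors all lie in a vocabulary $\mathcal V\subset B_1$.
- The *sharpness* $\beta$ is the supremum of $|Q_{l,i}h^{l-1}|$ over $\mathcal D_1$ and over the heads of both models. It bounds the attention logits met in pretraining.

We need two classical inequalities.

**Lemma 2.1 (Remez Inequality; Brudnyi and Ganzburg, 1973).** *Let $K\subset\mathbb R^m$ be a convex body, and let $E\subset K$ be measurable with volume fraction $\lambda>0$. Every polynomial $P$ of degree at most $D$ satisfies $\sup_K|P|\le(4m/\lambda)^D\sup_E|P|$.*

**Lemma 2.2 (Markov Inequality; Kellogg, 1928).** *Every polynomial $P$ of degree at most $D$ satisfies $\sup_{B_1}|\nabla P|\le D^2\sup_{B_1}|P|$.*

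### 2.2 Weight-Free Generalization Bound

**Theorem 2.3 (ICL Generalization for Arbitrary Weights).** *Fix $L,H,p,d\ge1$ and put $D=(32pHL)^L$. There are numbers $A,n_0$ and a finite vocabulary $\mathcal V\subset B_1$, depending only on $L,H,p,d$, such that the following bounds hold for all $M,M_\star\in\mathcal M(L,H,p)$, all $\kappa\ge1$ and all $z\in\mathcal D_\kappa$:*

$$\text{(a)}\qquad \ell(z)\le(A\kappa)^D\,\varepsilon_{\mathcal V};$$

$$\text{(b)}\qquad \ell(z)\le\Big[A\kappa\Big(1+\frac{\beta}{\log n}\Big)\Big]^D\varepsilon_n\qquad\text{for every }n\ge n_0 .$$

*One can take $\log A\le(9HL)^L\,\mathrm{poly}(H,L,d)$ and $\log n_0\le\mathrm{poly}(H,L,d)$.*

*Proof Sketch.* A head evaluates the gradient of the log-partition function of the demonstrations. We treat this function as an activation that the prompt is free to choose.

1. *Step 1: Attach a polynomial to each grouping of the heads.* Partition the heads of the two models into clusters. Give each cluster its own polynomial in place of the log-partition function. The difference of the outputs becomes a polynomial $P_\pi$, of degree at most $D$, in the query and the coefficients.
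2. *Step 2: Represent the test prompt in every grouping.* The derivatives of a log-partition function are cumulants, so they are bounded on all of $\mathbb R^d$. After a stereographic projection, we can interpolate it with bounded coefficients however far apart the query vectors are.
3. *Step 3: Realize many coefficients in pretraining.* Run the model layer by layer, and cluster the heads whose query vectors are very close. Each cluster receives a small grid of demonstrations, with multiplicities tilted to cancel its query vector. Convolution of the grids adds their log-partition functions, so the clusters can be adjusted independently and exactly.
4. *Step 4: Apply the Remez inequality.* Different choices in Step 3 produce different groupings. At each layer one grouping accounts for a fixed fraction of the choices, and Lemma 2.1 bounds its polynomial. By Step 2 it does not matter which grouping this is.

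For part (b), an equal-weight quadrature replaces the multiplicities by exactly $n$ demonstrations. Appendix C contains the full proof. ∎

The bound has three ingredients: the pretraining loss, the shift $\kappa$, and the sharpness $\beta$. Sharpness plays the role of a Lipschitz constant, but it enters the base and not the exponent. It stops mattering when $\log n\ge\beta$.

For an example, take $d=1$, $M_\star=0$, a large number $b$, and
$$M(z)=\mathrm{Att}_z\big(b(q-2)\big)-\mathrm{Att}_z(-b).\tag{2}$$
On a short pretraining prompt both heads select the smallest demonstration, and the loss is tiny. At $q=3$ the first head selects the largest one, and the model fails. Now take $q=0$, one demonstration equal to $0$, and about $e^{3b/2}$ demonstrations equal to $1$. The two heads disagree, so this pretraining prompt exposes the defect. The theorem says that every defect of every model in the class can be exposed, up to the factor $(A\kappa)^D$.

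**Remark 2.4.** Since the constants in (a) ignore the weights, (a) also holds for targets that are uniform limits on $\mathcal D_\kappa$ of models in the class. For instance, $(\mathrm{Att}_z(tv)-\mathrm{Att}_z(0))/t$ tends to the empirical covariance applied to $v$ as $t\to0$. Any fixed number of gradient steps for in-context least squares is therefore an admissible target, for suitable $L,H,p$.

## 3 CoT in ICL: A Degree-Based Perspective

### 3.1 Problem Setup

In CoT reasoning (Wei et al., 2022), the output of one step is the input of the next. Let $M,M_\star\in\mathcal M(L,H,p)$ have outputs in $\mathbb R^d$. Put $x^{(0)}=q$ and $x^{(k+1)}=M(u_1,\dots,u_N,x^{(k)})$, and define $x_\star^{(k)}$ from $M_\star$ in the same way. Write
$$\ell^{(K)}(z)=|x^{(K)}-x_\star^{(K)}|,\qquad \varepsilon^{(K)}=\sup_{\mathcal D_1}\ell^{(K)}.$$
Supervision of single steps controls $\varepsilon=\varepsilon^{(1)}$. Supervision of final answers controls $\varepsilon^{(K)}$.

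### 3.2 Generalization Bounds with and without Intermediate Steps

**Theorem 3.1 (Effect of CoT Supervision).** *Let $\kappa\ge2$.*

*(a) Let $z\in\mathcal D_\kappa$. Suppose that $x_\star^{(1)},\dots,x_\star^{(K-1)}\in B_{\kappa-1}$ and that $M_\star(u_1,\dots,u_N,\cdot)$ is $\lambda$-Lipschitz on $B_\kappa$. Then*
$$\ell^{(K)}(z)\le(1+\lambda+\dots+\lambda^{K-1})(A\kappa)^D\varepsilon,$$
*provided the right side is at most $1$.*

*(b) Let $H\ge2$ and $M_\star=0$. There are $M\in\mathcal M(L,H,p)$ and $z\in\mathcal D_\kappa$ such that, for every $K\ge1$,*
$$\ell^{(K)}(z)=\kappa\ \ge\ \kappa^{(p(H-1))^{LK}}\,\varepsilon^{(K)}.$$

A chain of $K$ steps is itself a model of depth $LK$, so final answers do control the test loss through Theorem 2.3. When $p(H-1)\ge2$, part (b) shows that the required accuracy is doubly exponentially small in $K$. By part (a), accuracy of order $1/K$ on single steps suffices for any target with $\lambda\le1$, and no regularity of the learned model is needed. The proof is in Appendix D.

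## 4 Demonstration Count and Prompt Templates

### 4.1 Problem Setup

Split $\mathbb R^d$ orthogonally into an instruction part and a content part, and place the correct instruction at the origin. Instructions in the unit ball are its paraphrases. Let $z^\circ$ be $z$ with every instruction replaced by the correct one. The *template sensitivity* of $M$ is
$$S(z)=|M(z)-M(z^\circ)|.$$
The hardest format in Tong et al. (2026a), their format 6, attaches varying incorrect instructions to the demonstrations. Their formal upper bound for it diverges with $N$. We show that the outcome depends on which variation pretraining contains.

### 4.2 When Insensitivity Transfers to Inconsistent Templates

**Theorem 4.1 (Varying Paraphrases Suffice).** *Let $M\in\mathcal M(L,H,p)$. Let $\sigma$ be the supremum of $S$ over prompts in $\mathcal D_1$ with at most $2HLd+1$ distinct demonstrations, each repeated any number of times. Then $S(z)\le(A\kappa)^D\sigma$ for all $\kappa\ge1$ and $z\in\mathcal D_\kappa$.*

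The test prompt may contain any number of different wrong instructions. Their effects do not accumulate with $N$.

### 4.3 When Insensitivity Does Not Transfer

**Theorem 4.2 (Consistent Instructions Do Not Suffice).** *Some $M\in\mathcal M(1,2,1)$ has $S(z)=0$ whenever all demonstrations share one instruction, correct or not. Yet for every even $N$ there is a prompt with $N$ demonstrations and two incorrect instructions of norm $2$ on which $S(z)=4\tanh2$.*

Both theorems are proved in Appendix E.

## 5 Tightness of the Bounds

### 5.1 The Exponent and the Pretraining Length

**Theorem 5.1 (Lower Bounds).** *Let $H\ge2$ and $M_\star=0$.*

*(a) For every $\kappa\ge2$ there are $M\in\mathcal M(L,H,p)$ and $z\in\mathcal D_\kappa$ with $\ell(z)=\kappa\ge\kappa^{(p(H-1))^L}\varepsilon$.*

*(b) There is $c=c(H,p)$ such that, for every $\beta\ge c$, some $M\in\mathcal M(L,H,p)$ of sharpness $\beta$ and some $z\in\mathcal D_3$ satisfy*
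$$\ell(z)=3\ \ge\ \Big(\frac{\beta}{c\log n}\Big)^{(p(H-1))^{L-1}}\varepsilon_n\qquad\text{for all }n\ge2 .$$

The best exponent of $\kappa$ thus lies between $(p(H-1))^L$ and $(32pHL)^L$. Part (b) shows that a power of $\beta/\log n$ is unavoidable. In particular, Theorem 2.3(a) needs pretraining prompts of unbounded length.

### 5.2 The Architecture

**Theorem 5.2 (No Weight-Free Bound in Two Larger Classes).** *Each of the following classes contains models of a fixed size, for which the supremum of $|M|$ over $\mathcal D_1$ is arbitrarily small while $|M(z)|\ge1/4$ at a fixed $z\in\mathcal D_3$.*

*(a) Models with one ReLU, GELU or SiLU unit.*

*(b) Three-layer, one-head models with quadratic feed-forward maps, in which every position is updated and attends to the hidden states of all visible positions. A causal mask may be present or absent.*

Part (b) holds although pretraining lengths are unbounded. Repetition can unsaturate a bounded number of attention rows. It cannot prevent a typical demonstration from attending to its own neighborhood. The proofs are in Appendix F.

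## 6 Conclusion

For the purpose of extrapolation, deep softmax attention to the demonstrations behaves like a polynomial whose degree has order $(pH)^L$ at fixed depth, whatever its weights. This gives a multiplicative generalization bound of the form proposed by Tong et al. (2026a), with consequences for CoT and for prompt templates.

The result has limits. It concerns worst-case pretraining loss. The constant, the length threshold and the vocabulary are very large, and we have not optimized them. The upper and lower exponents differ by a factor $(O(L))^L$. For full self-attention we prove only that a weight-free bound is impossible. We leave open whether a bound polynomial in the sharpness holds there.

## Appendix A. List of Common Notations

- $L,H,p,d$: depth, heads per layer, feed-forward degree, embedding dimension.
- $s=2HL$: the total number of heads in $M$ and $M_\star$.
- $D=(16ps)^L$: the exponent.
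- $\xi_a$: the query vector of head $a$.
- $\Lambda_\mu(\xi)=\log\int e^{\xi\cdot u}\,d\mu(u)$: the log-partition function of a finitely supported positive measure $\mu$.
- $\pi,J$: a partition of the heads and one of its clusters.
- $o_J,\rho_J,T_J$: the anchor, scale and polynomial of a cluster.
- $\mathcal G=\{0,\dots,2s\}^d$ and $W_w(\zeta)=\sum_{\alpha\in\mathcal G}w_\alpha e^{\alpha\cdot\zeta}$. We write $W$ when all $w_\alpha=1$.

## Appendix B. Related Work

**Transfer outside the pretraining support.** The question, the use of the Remez inequality, and the modeling of domains by concentric balls come from Tong et al. (2026a). Their sequel (2026b) continues a reference predictor analytically to unsupported instructions, and keeps the discrepancy of the actual model as a separate term. The closest multiplicative result is that of Kalavasis et al. (2024), who prove average-case transfer inequalities for polynomials and apply them to linear attention. Deng et al. (2026) compute the error of a trained one-layer softmax model under shift. Brudnyi and Yomdin (2013) survey Remez inequalities for fixed spaces of analytic functions, where the constants depend on the space.

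**Softmax attention on long prompts.** Izzo et al. (2025) and Levin and Chandrasekaran (2026) transfer agreement from short prompts to long ones, with bounds that depend on the size of the weights. The balance between logit scale and the logarithm of the length is familiar (Chiang and Cholak, 2022). So is the description of attention as the gradient of a log-partition function (Ramsauer et al., 2021). On an infinite Gaussian prompt this function is quadratic and softmax attention becomes linear, a fact used by Barnfield et al. (2026), among others. Our construction makes it agree to first order with higher-degree polynomials at adaptively chosen points.

**Tools from approximation theory.** We use the interpolation formula of Kergin (1980) and Micchelli (1980), and the quadrature theorem of Kane (2015). Passing to a finite mesh by Markov's inequality is a standard device (Calvi and Levenberg, 2008). Passing from grid points to an interval by counting zeros follows Friedland and Yomdin (2013).

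## Appendix C. Proof of Theorem 2.3

### C.1 Preliminaries

Fix the test prompt $z$ and a unit vector $v$ with $\ell(z)=v\cdot(M-M_\star)(z)$. Running the two models side by side shows that $F=v\cdot(M-M_\star)$ belongs to $\mathcal M(L,2H,p)$. Also $|F|\le\ell$ everywhere. Number the $s$ heads of $F$ layer by layer.

For a finitely supported positive measure $\mu$, define $F(\mu,q)$ by using $\nabla\Lambda_\mu$ in place of $\mathrm{Att}_z$. Rescaling $\mu$ has no effect, and a measure with rational masses is a prompt. The whole computation is continuous in the masses. Hence any bound on outputs or query vectors that holds for prompts over a set also holds for measures on that set.

A constant is *moderate* if it depends only on $s,d$ and lies between $1$ and $\exp(\mathrm{poly}(s,d))$. The letter $C$ denotes moderate constants that may change from line to line. Expanding a polynomial of degree $O(sd)$ in at most $d+1$ variables costs only a moderate factor. So do the product, quotient and chain rules at order $O(s)$.

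**Lemma C.1 (Cumulants).** *If $\mu$ is supported in $B_r$, every partial derivative of $\Lambda_\mu$ of order $j\ge1$ is bounded by $j^{2j}r^j$ on $\mathbb R^d$.*

*Proof.* The derivative at $\xi$ is a joint cumulant of $j$ coordinates under the probability measure proportional to $e^{\xi\cdot u}\mu$. It is a sum over at most $j^j$ set partitions. Each term is a coefficient of size at most $(j-1)!$ times a product of moments of total order $j$. ∎

**Lemma C.2 (Interpolation at Bounded Nodes).** *Let $\Omega\subset B_2$ be convex, in dimension at most $d+1$. Let $G$ be smooth on an open convex set containing $\Omega$, with partial derivatives of orders $0,\dots,2s-1$ bounded by $\eta$ on $\Omega$. For any $1\le m\le s$ points of $\Omega$, some polynomial of degree at most $2m-1$, with coefficients bounded by $C\eta$, has the same value and gradient as $G$ at these points.*

*Proof.* List each point twice, as $\zeta_1,\dots,\zeta_{2m}$. Let $\langle f\rangle_{\zeta_1,\dots,\zeta_i}$ be the integral of $f(\sum_jt_j\zeta_j)$ over the standard simplex, of total mass $1/(i-1)!$. The fundamental theorem of calculus gives
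$$\langle f\rangle_{\zeta_1,\dots,\zeta_{i-1},\zeta}-\langle f\rangle_{\zeta_1,\dots,\zeta_i}=\langle f'\rangle_{\zeta_1,\dots,\zeta_i,\zeta}[\zeta-\zeta_i].$$
Iterating yields the Kergin–Micchelli formula
$$G(\zeta)=\sum_{i=0}^{2m-1}\langle G^{(i)}\rangle_{\zeta_1,\dots,\zeta_{i+1}}[\zeta-\zeta_1,\dots,\zeta-\zeta_i]+\langle G^{(2m)}\rangle_{\zeta_1,\dots,\zeta_{2m},\zeta}[\zeta-\zeta_1,\dots,\zeta-\zeta_{2m}].$$
The last term vanishes to second order at each point. The sum is the required polynomial. ∎

**Lemma C.3 (Interpolation at Arbitrary Nodes).** *Let $f$ be smooth on $\mathbb R^d$, with $f(0)=0$ and partial derivatives of orders $1,\dots,2s$ bounded by $1$. For any set $X\subset\mathbb R^d$ of at most $s$ points, some polynomial $T$ of degree at most $8s$, with coefficients bounded by $C$, satisfies $\nabla T=\nabla f$ on $X$.*

*Proof.* Put $G(t,x)=t^{4s}f(x/t)$ for $t>0$, and let $\Omega=(0,1]\times B_1$. A partial derivative of $G$ of order $j\le2s-1$ is a combination, with moderate total weight, of terms
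$$t^e x^\gamma(\partial^\alpha f)(x/t),\qquad e\ge4s-2j\ge2,\quad|\alpha|\le j .$$
Since $|f(x/t)|\le\sqrt d/t$ on $\Omega$, these derivatives are bounded by $C$ there.

The map $\iota(\zeta)=(1,\zeta)/(1+|\zeta|^2)$ sends $\mathbb R^d$ into $\Omega$, and $f=(1+|\zeta|^2)^{4s}\,G\circ\iota$. Let $R$ interpolate $G$ at $\iota(X)$ as in Lemma C.2, and set $T=(1+|\zeta|^2)^{4s}\,R\circ\iota$. A monomial $t^ax^\gamma$ of $R$ becomes $(1+|\zeta|^2)^{4s-a-|\gamma|}\zeta^\gamma$. So $T$ is a polynomial with the stated bounds. By the chain rule, $T-f$ vanishes to second order on $X$. ∎

**Lemma C.4 (Adjusting One Cluster).** *There is a moderate $C_0$ with the following property. Let $0<h\le1/C_0$, $0\le r\le1/3$ and $\gamma=4^{-s-1}$. Let $X\subset B_r$ be nonempty, let $Y\subset\{y:|y|\ge r+\gamma\}$, and suppose $|X|+|Y|\le s$. Let $\varphi$ be smooth, with partial derivatives of orders $0,\dots,2s$ bounded by $\eta=h^{2s}/C_0$ on $B_1$. Then there are weights $w_\alpha\in[\frac12,\frac32]$ such that the gradient of*
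$$\zeta\mapsto\log W_w(h\zeta)-\log W(h\zeta)$$
*equals $\nabla\varphi$ on $X$ and vanishes on $Y$.*

*Proof.* Use the coordinates $\tau_i=(e^{h\zeta_i}-1)/h$. On $B_1$ we have $|\tau(\zeta)-\zeta|\le h$, and $|\tau|$ increases along rays from the origin. Take $C_0\ge4/\gamma$ and put $r'=r+\gamma/4\le1/2$. Then $\tau(X)\subset B_{r'}$, and $|\tau(y)|\ge r'+\gamma/2$ for $y\in Y$. Define
$$U(\tau)=\prod_{y\in Y}\Big(1-\frac{\tau\cdot\tau(y)}{|\tau(y)|^2}\Big)^2 .$$
Each linear factor has coefficients bounded by $2/\gamma$, and takes values in $[\gamma/2,2]$ on $B_{r'}$.

The inverse map $\zeta_i=\log(1+h\tau_i)/h$ sends $B_{1/2}$ into $B_1$, and its derivatives up to order $2s$ are bounded by $C$ there. Also $W(h\zeta)=\sum_\alpha\prod_i(1+h\tau_i)^{\alpha_i}$ has coefficients bounded by $C$. Hence
$$G=(e^{\varphi(\zeta)}-1)\,W(h\zeta)/U,$$
as a function of $\tau$, has derivatives of orders $0,\dots,2s-1$ bounded by $C\eta$ on $B_{r'}$.

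Let $R$ interpolate $G$ on $\tau(X)$ as in Lemma C.2. The product $UR$ has degree at most $2|Y|+2|X|-1\le2s-1$ and coefficients bounded by $C\eta$. Substituting for $\tau$ gives
$$UR=\sum_{\alpha\in\mathcal G}c_\alpha e^{h\alpha\cdot\zeta},\qquad|c_\alpha|\le C\eta h^{-2s}=C/C_0 .$$
Here $C$ does not depend on $C_0$, so we may take $C_0\ge2C$. Put $w_\alpha=1+c_\alpha$. Then $W_w(h\zeta)=W(h\zeta)+UR$ has the same value and gradient as $e^{\varphi}W(h\zeta)$ on $X$, and as $W(h\zeta)$ on $Y$. Taking logarithms finishes the proof. ∎

### C.2 Proof of Theorem 2.3(a)

**Step 1: Attach a polynomial to each grouping.** Let $\pi$ be a partition of the heads into clusters. There are at most $s^s$ such partitions. Give each cluster $J$ a polynomial $T_J$ of degree at most $8s$ without constant term.

The *virtual run* is the computation (1) in which head $a\in J$ returns
$$\nabla T_J(\xi_a-o_J),\qquad\text{where }o_J=\xi_{\min J}.$$
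We call $o_J$ the *anchor* of $J$. It is known by the time it is needed. The output $P_\pi(q,\mathbf T)$ is a polynomial in $q$ and in the coefficients of $\mathbf T=(T_J)_J$.

Assign weight $1$ to the coordinates of $q$, and weight $|\alpha|$ to each coefficient of $\zeta^\alpha$. Suppose the states before layer $l$ have weighted degree at most $D_{l-1}\ge1$. Then the heads of layer $l$ return polynomials of weighted degree at most
$$8s+(8s-1)D_{l-1}\le16sD_{l-1}.$$
So we can take $D_l=16ps\,D_{l-1}$ and $D_0=1$. The weighted degree of $P_\pi$, and hence its ordinary degree, is at most $D$.

**Step 2: Represent the test prompt in every grouping.** Let $\mu$ be the empirical measure of the demonstrations in $z\in\mathcal D_\kappa$, and let $\xi_a$ be the true query vectors. Fix any $\pi$. For a cluster $J$, the function
$$f(\zeta)=\Lambda_\mu(o_J+\zeta/\kappa)-\Lambda_\mu(o_J)$$
has derivatives of orders $1,\dots,2s$ bounded by $C$, by Lemma C.1. Apply Lemma C.3 to $f/C$ at the nodes $\kappa(\xi_a-o_J)$, $a\in J$. Multiply the result by $C$, drop its constant term, and call it $\tilde T_J$.

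The polynomial $T_J=\tilde T_J(\kappa\,\cdot)$ satisfies $\nabla T_J(\xi_a-o_J)=\nabla\Lambda_\mu(\xi_a)$ for $a\in J$. By induction on layers, the virtual run equals the true run. Therefore
$$F(z)=P_\pi\big(\kappa\tilde q,\ \tilde{\mathbf T}(\kappa\,\cdot)\big),\qquad\tilde q=q/\kappa\in B_1,\quad\tilde T_J\in\mathcal K.\tag{3}$$
Here $\mathcal K$ is the cube of polynomials as in Step 1 with coefficients in $[-C_1,C_1]$, for a moderate $C_1$. We enlarge $C_1$ so that $C_1\ge1+s(8s)^{16s}$.

**Step 3: Realize many coefficients in pretraining.** Let $1/\rho_1\ge2s^2\sqrt d$ be a moderate integer, to be fixed below, and put $\rho_{l+1}=\rho_l^{4s+1}$. Given $q\in B_1$, we build a partition and its polynomials one layer at a time.

*Clustering.* The choices made before layer $l$ determine the virtual query vectors of layer $l$. Process the heads of this layer in order. Each existing cluster $J$ has a scale $\rho_J$. It also has a current radius $r_J$, the largest distance from its anchor to the query vector of a member. Head $a$ joins the first cluster with
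$$|\xi_a-o_J|\le r_J+4^{-a}\rho_J .$$
If there is none, it founds a new cluster of scale $\rho_l$.

*Admissible polynomials.* Once layer $l$ is clustered, put
$$\Theta_l(\xi)=\sum_{J\text{ founded in layers }\le l}\log W\big(\rho_J(\xi-o_J)\big).$$
Each summand is the log-partition function of a measure on $\rho_J\mathcal G\subset B_{2s\sqrt d\rho_J}$. For $J$ founded in layer $l$, call $T_J$ *admissible* if each of its coefficients is within $\rho_{l+1}$ of the corresponding Taylor coefficient of $\Theta_l$ at $o_J$. By Lemma C.1, admissible polynomials lie in $\mathcal K$. Choose any admissible polynomials and go on to the next layer.

**Claim.** *For every outcome $(\pi,\mathbf T)$ of this process, there is a probability measure $\mu$ on $\rho_L\mathbb Z^d\cap B_1$ whose true run equals the virtual run. In particular, $F(\mu,q)=P_\pi(q,\mathbf T)$.*

*Proof.* We first show that the final clusters are separated. Suppose head $a$ founds $J'$ when $J$ already exists. Then $\rho_{J'}\le\rho_J$, and at that time
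$$|o_{J'}-o_J|>r_J+4^{-a}\rho_J.$$
Afterwards each of the two radii grows by at most $4^{-a}\rho_J/3$. So the final balls around $o_J$ and $o_{J'}$ are at distance at least $4^{-s-1}\max(\rho_J,\rho_{J'})$. Also, every final radius satisfies $r_J\le\rho_J/3$.

Fix $J$, founded in layer $l$, and write $\rho=\rho_l$ and $\xi=o_J+\rho\zeta$. In the variable $\zeta$, let $X$ be the set of query vectors of $J$, and $Y$ the set of all other query vectors. They satisfy the hypotheses of Lemma C.4 with $r=r_J/\rho$. Consider
$$\varphi(\zeta)=T_J(\rho\zeta)-\Theta_L(o_J+\rho\zeta)+\Theta_L(o_J).$$
It is a sum of three terms, each vanishing at $0$. On $B_1$, their derivatives of orders $0,\dots,2s$ are bounded as follows.

- The difference between $T_J$ and the Taylor polynomial of $\Theta_l-\Theta_l(o_J)$ contributes at most $C\rho_{l+1}$.
- The Taylor remainder contributes at most $C\rho^{8s+1}$, by Lemma C.1.
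- The sum $\Theta_L-\Theta_l$ over later clusters contributes at most $C\rho_{l+1}$, again by Lemma C.1.

The total is at most $C\rho^{4s+1}$, with $C$ independent of $\rho_1$. We now fix $\rho_1\le1/(CC_0)$. Then Lemma C.4 applies with $h=\rho^2$ and gives weights $w$.

Let $\nu_J$ put mass $w_\alpha e^{-\rho\,\alpha\cdot o_J}$ at the point $\rho\alpha$, for $\alpha\in\mathcal G$. Then $\Lambda_{\nu_J}(\xi)=\log W_w(\rho(\xi-o_J))$. At the heads of $J$, its gradient exceeds that of the $J$-th summand of $\Theta_L$ by
$$\nabla T_J(\xi_a-o_J)-\nabla\Theta_L(\xi_a).$$
At all other heads the two gradients are equal.

Let $\mu$ be the normalized convolution of all the $\nu_J$. It is supported in $B_1$ because $2s^2\sqrt d\,\rho_1\le1$. It is supported on $\rho_L\mathbb Z^d$ because $\rho_l/\rho_L$ is an integer for $l\le L$. Log-partition functions add under convolution, so
$$\nabla\Lambda_\mu(\xi_a)=\nabla T_J(\xi_a-o_J)\qquad\text{for every }J\text{ and }a\in J.$$
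By induction on layers the two runs agree. ∎

Let $\mathcal R(q)$ be the set of measures obtained from all outcomes.

**Step 4: Apply the Remez inequality.** Choose $\delta>0$ such that $\rho_L/\delta$ is an integer and
$$\delta\sqrt d\,D^2(4ds^s)^D\le\tfrac12 .$$
Put $\mathcal V=\delta\mathbb Z^d\cap B_1$, which does not depend on the weights. Define
$$\eta=\sup\{|F(\mu,q)|:\ q\in\mathcal V,\ \mu\in\mathcal R(q)\}\le\varepsilon_{\mathcal V}.$$

Fix $q\in\mathcal V$. We prove the following statement by downward induction on $l$, with $\Gamma=(C/\rho_{L+1})^D$ for a suitable moderate $C$.

> For every sequence of admissible choices in layers $1,\dots,l$, some partition $\pi$ extends the clustering of these layers and satisfies $|P_\pi|\le\Gamma^{L-l}\eta$. Here the chosen polynomials are held fixed, and the remaining ones range over $\mathcal K$.

For $l=L$ this is the Claim. Suppose it holds for $l$, and fix admissible choices in layers $1,\dots,l-1$. They determine the clustering of layer $l$ and the cube $Z$ of admissible choices in that layer. If layer $l$ founds no cluster, there is nothing to prove. Otherwise $Z$ has half-width $\rho_{l+1}$ and moderate dimension $m$.

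For each $\pi$ extending the clustering, let $Z_\pi\subset Z$ be the closed set of choices for which $\pi$ satisfies the bound at level $l$. These sets cover $Z$, so one of them has volume fraction at least $s^{-s}$. Take this $\pi$, and fix any values in $\mathcal K$ for the later polynomials. Lemma 2.1 extends the bound from $Z_\pi$ to $Z$, at the cost of a factor $(4ms^s)^D$.

Now take any values in $\mathcal K$ for the polynomials of layer $l$. The segment from the center of $Z$ to this point has a fraction at least $\rho_{l+1}/(2C_1)$ of its length in $Z$. Lemma 2.1 on the segment costs a further factor $(8C_1/\rho_{l+1})^D$. This completes the induction.

At $l=0$ we obtain, for each $q\in\mathcal V$, a partition with $|P_\pi(q,\mathbf T)|\le\Gamma^L\eta$ whenever all $T_J\in\mathcal K$. Round each point of $B_1$ toward zero to a point of $\mathcal V$, and assign it the partition of that point. Some $\pi$ is assigned to a volume fraction at least $s^{-s}$ of $B_1$. Fix $\mathbf T$ with all $T_J\in\mathcal K$, and let $S_0=\sup_{B_1}|P_\pi(\cdot,\mathbf T)|$. Lemmas 2.1 and 2.2 give
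$$S_0\le(4ds^s)^D\big(\Gamma^L\eta+\delta\sqrt d\,D^2S_0\big),$$
so $S_0\le2(4ds^s)^D\Gamma^L\eta$.

Finally, apply (3) with this $\pi$. The function $t\mapsto P_\pi(t\tilde q,\tilde{\mathbf T}(t\,\cdot))$ is a polynomial of degree at most $D$, by the weighted degree bound. It satisfies the bound just proved for $t\in[0,1]$, and it equals $F(z)$ at $t=\kappa$. Lemma 2.1 on $[0,\kappa]$ yields
$$|F(z)|\le(A_1\kappa)^D\eta,\qquad A_1=32ds^s\,(C/\rho_{L+1})^L.\tag{4}$$
Since $\log(1/\rho_{L+1})=(4s+1)^L\log(1/\rho_1)$ and $4s+1\le9HL$, the constant has the stated size. ∎

### C.3 Proof of Theorem 2.3(b)

We use two published results.

**Turán–Nazarov inequality** (Nazarov, 1993; see Brudnyi and Yomdin, 2013, Theorem 3.1). *Let $f(t)=\sum_{j=0}^mc_je^{\lambda_jt}$ with real $|\lambda_j|\le\beta$, and let $I\subset[-1,1]$ be an interval. Then $\sup_{[-1,1]}|f|\le e^{2\beta}(c_0/|I|)^m\sup_I|f|$, where $c_0$ is an absolute constant.*

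**Equal-weight quadrature** (Kane, 2015, Theorem 4). *Let $\mu$ be a probability measure on $B_1$. Let $E$ be a space of continuous functions on $B_1$, of dimension $m+1\ge2$, that contains the constants. Suppose $\sup f\le K_0\int f\,d\mu$ for all nonnegative $f\in E$. Then for every integer $n>(m-1)K_0$, there are $n$ points of $B_1$, not necessarily distinct, over which each $f\in E$ has average $\int f\,d\mu$.*

Take $q\in\mathcal V$ and $\mu\in\mathcal R(q)$, with query vectors $\xi_1,\dots,\xi_s$. These have norm at most $\beta$. Let $E$ be spanned by the constants and the functions $e^{\xi_a\cdot u}$ and $u_ie^{\xi_a\cdot u}$, where $u_i$ denotes a coordinate. We claim that one can take
$$K_0=Ce^{4d\beta}.\tag{5}$$

Let $f\in E$ be nonnegative on $B_1$. After normalization, the first convolution factor of $\mu$ gives mass at least $e^{-2\beta}/(3|\mathcal G|)$ to each point of $\rho_1\mathcal G$. Averaging over the other factors, we find a translate of $\rho_1\mathcal G$ inside $B_1$ on which
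$$0\le f\le3|\mathcal G|\,e^{2\beta}\int f\,d\mu .$$

On a line parallel to a coordinate axis, $f$ has the form $c+\sum_{a\le s}(c_a+c_a't)e^{\lambda_at}$ with $|\lambda_a|\le\beta$. Unless it is constant there, its derivative has at most $2s-1$ real zeros, by Rolle's theorem. Suppose $|f|\le b$ at $2s+1$ consecutive grid points of the line. If $|f|$ exceeded $b$ in each of the $2s$ gaps, the derivative would vanish in each gap. So $|f|\le b$ throughout some gap.

The Turán–Nazarov inequality applies with $m=2s$, since $te^{\lambda t}$ is a limit of difference quotients in $\lambda$. It gives $|f|\le Ce^{2\beta}b$ on $[-1,1]$. Extending in one coordinate at a time proves (5).

The quadrature theorem now applies whenever $n>C_2e^{4d\beta}$, for a moderate $C_2$. It gives a prompt in $\mathcal D_1$ with exactly $n$ demonstrations, whose attention outputs at all the $\xi_a$ equal those of $\mu$. The two runs coincide, so $\eta\le\varepsilon_n$ in (4).

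For general $\beta$, take $n\ge n_0>C_2^2$ and put $r=\min\{1,\log n/(8d\beta)\}$. Since $\mathrm{Att}_{rz}(\xi)=r\,\mathrm{Att}_z(r\xi)$, the model $F_r(z)=F(rz)$ belongs to the same class and has sharpness at most $r\beta$. It is bounded by $\varepsilon_n$ on prompts in $\mathcal D_1$ with $n$ demonstrations. Moreover,
$$C_2e^{4dr\beta}\le C_2\sqrt n<n.$$
Applying (4) to $F_r$ at $z/r\in\mathcal D_{\kappa/r}$ gives $|F(z)|\le(A_1\kappa/r)^D\varepsilon_n$. As $1/r\le8d(1+\beta/\log n)$, both parts of the theorem hold with $A=8dA_1$. ∎

## Appendix D. Proof of Theorem 3.1

(a) Put $e_k=|x^{(k)}-x_\star^{(k)}|$, so that $e_0=0$. If $x^{(k)}\in B_\kappa$, then Theorem 2.3(a) and the Lipschitz bound give
$$e_{k+1}\le(A\kappa)^D\varepsilon+\lambda e_k .$$
By induction, each $e_k$ with $k\le K$ is at most the claimed bound, and hence at most $1$. This keeps $x^{(k)}$ in $B_\kappa$ for $k<K$.

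(b) All layers of the model built in Appendix F.1 for Theorem 5.1(a) are equal, and they do not depend on $L$. Its $K$-step chain is the same construction with $LK$ layers, so Theorem 5.1(a) gives the claim. ∎

## Appendix E. Proof of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Let $\Pi$ be the orthogonal projection onto the content part. Then $\mathrm{Att}_{z^\circ}(\xi)=\Pi\,\mathrm{Att}_z(\Pi\xi)$, so $M_\star(z)=M(z^\circ)$ belongs to $\mathcal M(L,H,p)$. For this pair $\ell=S$. By Theorem 2.3(a), it remains to show that $\varepsilon\le\sigma$.

Take a prompt in $\mathcal D_1$. Let $\xi_a$ and $g_a$ be the query vectors and outputs of the $s$ heads. Then
$$\sum_j(u_j-g_a)e^{\xi_a\cdot u_j}=0\qquad\text{for }a=1,\dots,s.$$
By Carathéodory's theorem in $\mathbb R^{sd}$, a probability measure on at most $sd+1$ of the demonstrations satisfies the same equations. It produces the same run of both models. Approximating its masses by rationals shows that $S\le\sigma$ on the given prompt. ∎

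*Proof of Theorem 4.2.* Let $e$ be a unit vector in the instruction part, and put
$$M(z)=e\cdot\big(\mathrm{Att}_z(e)-\mathrm{Att}_z(-e)\big).$$
If all demonstrations share one instruction, then $e\cdot u_j$ is constant and $M(z)=0$. In particular, $M(z^\circ)=0$ for every $z$. If half of the instructions equal $2e$ and half equal $-2e$, then $M(z)=4\tanh2$. ∎

## Appendix F. Proof of Theorems 5.1 and 5.2

All constructions use only the first coordinate, so we take $d=1$. We twice use the Gibbs identity. If $w_j=e^{-E_j}/Z$ are probabilities on $n$ points, their entropy equals $\sum_jw_jE_j+\log Z$. Hence
$$\sum_jw_jE_j\le\log n-\log Z.\tag{6}$$

### F.1 Proof of Theorem 5.1

(a) Put $m=H-1$. For a list $v$ of demonstrations, define
$$\Delta_v(t)=\sum_{j=0}^m(-1)^{m-j}\binom mj\mathrm{Att}_v(jt).$$
This uses $H$ heads. Let $\gamma$ be the supremum of $|\Delta_v(t)|/|t|^m$ over $t\ne0$ and lists $v$ in $[-1,1]$. It is finite by Lemma C.1, since $\Delta_v(t)$ is an $m$-th finite difference. It is positive, because for $v=(-1,1)$ we have $\mathrm{Att}_v=\tanh$ and $|\Delta_v(t)|\to1$ as $t\to\infty$.

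Fix $v$ and $t$ such that $b=\Delta_v(t)$ satisfies $|b|\ge\gamma|t|^m/2$. On demonstrations $u$, let every layer compute
$$h\ \longmapsto\ \kappa\Big(\frac{\Delta_u(th/\kappa^2)}{\kappa b}\Big)^p.\tag{7}$$
Let $z$ have demonstrations $\kappa v$ and query $\kappa$. Since $\Delta_{\kappa v}(t/\kappa)=\kappa b$, the state $h=\kappa$ is fixed, and $\ell(z)=\kappa$.

On a pretraining prompt, put $w_l=|h^l|/\kappa$. Then $|\Delta_u(th^l/\kappa^2)|\le2|b|(w_l/\kappa)^m$, so
$$w_{l+1}\le\big(2w_l^m/\kappa^{m+1}\big)^p\le w_l^{mp}.\tag{8}$$
As $w_0\le1/\kappa$, we obtain $\varepsilon\le\kappa^{1-(mp)^L}$.

(b) Take $\kappa=3$ and the same test prompt $z$, and put $b_0=\beta/3\ge1$. Let
$$g=\mathrm{Att}_u\big(b_0(q-2)\big)-\mathrm{Att}_u(-b_0),$$
and let $g_z$ be its value on $z$. The list $v$ is not constant, since $b\ne0$. So $\mathrm{Att}_{3v}$ is strictly increasing, and
$$g_z\ge c_1:=\mathrm{Att}_{3v}(1)-\mathrm{Att}_{3v}(-1)>0.$$
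Let the first layer output $3g/g_z$, and let the other layers be (7). Then $\ell(z)=3$.

On $\mathcal D_1$, the first layer has sharpness $3b_0=\beta$. All attention outputs lie in $[-1,1]$, so the later query vectors are bounded in terms of $H$ and $p$. The sharpness of the model is therefore $\beta$ once $\beta$ is large enough.

On a pretraining prompt with $n$ demonstrations, both query vectors $\xi$ of the first layer are at most $-b_0$. Apply (6) with $E_j=|\xi|(u_j-\min u)$, for which $Z\ge1$. Both heads return values in $[\min u,\ \min u+(\log n)/b_0]$. Hence $w_1\le3\log n/(c_1\beta)$, and (8) gives $w_L\le w_1^{(mp)^{L-1}}$. ∎

### F.2 Proof of Theorem 5.2

(a) Let $\psi$ be the activation, and take $M=\psi(b(q-2))/b$. As $b\to\infty$, this tends to $0$ uniformly for $|q|\le1$, and to $1$ at $q=3$.

(b) Write $u_1,\dots,u_T$ for all positions, including the query, and let $b\ge1$. The first layer computes the states $(u_i,u_i^2)$. In the second layer, position $i$ uses the query vector $b(4u_i-2u_i^2,\ u_i-2)$, which is affine in its state. Its attention weights are
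$$w_{ij}\propto\exp\big(-b(2-u_i)(u_i-u_j)^2\big).$$
A quadratic map of the state and the attention output gives $v_i=\sum_jw_{ij}(u_j-u_i)^2$. The third layer attends uniformly and outputs $M=\frac1T\sum_iv_i$ at the last position.

Suppose all $u_i\in[-1,1]$. Split this interval into $k=\lceil2\sqrt b\rceil$ pieces of length at most $b^{-1/2}$. Let position $i$ see $n_i$ positions, of which $m_i\ge1$ lie in its own piece. Since $1\le2-u_i\le3$, the normalizing sum in row $i$ is at least $e^{-3}m_i$. By (6),
$$b\,v_i\le3+\log(n_i/m_i).$$
Without a mask, $\sum_i\log(n_i/m_i)$ is $T$ times the entropy of a distribution on $k$ pieces. With a causal mask, it is the logarithm of a multinomial coefficient with $k$ parts. In both cases it is at most $T\log k$. Therefore
$$0\le M\le\frac{3+\log k}{b}$$
on pretraining prompts of every length, and this bound tends to $0$ as $b\to\infty$.

On the prompt $(2,3)$, the second position gives weight at least $1/2$ to the first. So $v_2\ge1/2$ and $M\ge1/4$. ∎
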